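# Short Candidate Sets Make Noisy Partial Label Learning Tractable for Linear Classifiers on Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy partial label learning (NPLL), each instance comes with a set of candidate labels that may miss its true label. Peng et al. (2025) bound the error of an empirical risk minimizer in terms of the noise rate and the mean size of these sets, but their bound does not come with an efficient algorithm. We give a polynomial-time approximation scheme for linear classifiers when the features are Gaussian, or have polynomially bounded density with respect to a known Gaussian. The candidate sets have size at most $k$ and are otherwise adversarial. If some linear classifier falls outside the candidate set with probability $\epsilon$, our predictor, which need not be linear, does so with probability at most $(1+\xi)\epsilon+\delta$. For fixed $k$ and $\xi>0$, the running time is polynomial in the dimension, in $1/\delta$, and in the number of classes. The case $k=1$ gives error $(1+\xi)\mathrm{opt}+\delta$ for agnostic multiclass linear classification on Gaussian features. If the true labels are linear and have a constant advantage in being candidates, bounded mean set size suffices to recover them to any constant accuracy in polynomial time.

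## 1 INTRODUCTION

Partial label learning asks for a classifier trained on candidate label sets in place of exact labels (Cour et al., 2011). Its noisy version, NPLL, allows a set to omit the true label (Lv et al., 2024). Peng et al. (2025) single out two parameters: the noise rate $\epsilon$, and the mean size $\alpha$ of the sets that contain the true label. They bound the bias of empirical risk minimization by a multiple of $1-(1-\epsilon)/\alpha$. They then try to lower both parameters by repeatedly separating samples and reconstructing candidate sets.

This leaves open whether any efficient procedure can provably do so. The question is difficult even for linear classifiers, Gaussian features and sets of size one. With $C$ classes, a decision region can have $C-1$ facets, and learning a general polyhedron of that kind is expensive. Diakonikolas, Iakovidis, Kane and Zarifis (2025) reach error $O(\mathrm{opt})+\delta$ in time exponential in a polynomial of $C/\delta$. Diakonikolas, Iakovidis and Ma (2026) obtain polynomial time with error $\widetilde O(C^{3/2}\sqrt{\mathrm{opt}})+\delta$, which is informative only when the noise rate is below roughly $C^{-3}$.

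We show that, on Gaussian features, **the size of the candidate sets controls the exponent of the running time, and the number of classes does not.** Our contributions are the following.

- For sets of bounded size, we minimize the noise rate over linear classifiers to within any fixed factor $1+\xi$, plus an additive $\delta$, in polynomial time (Theorem 1). To our knowledge, no approximation ratio independent of $C$ was known in polynomial time, even for sets of size one.
- For linear ground truth, bounded mean set size and a constant identifiability gap, we recover the labels and identify the noisy samples to any constant accuracy (Corollary 1). For arbitrary labels and sets, we attain the bias term of Peng et al. for the zero-one loss, up to an arbitrarily small constant (Corollary 2).
- The main tool is an algorithm that splits a polynomially small part of a Gaussian into polynomially many pieces, each resembling a Gaussian on all polyhedra with few facets. It yields tests whose error is relative to the mass of that part (Theorem 2).

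## 2 PROBLEM SETUP

Let $C\ge2$. The learner receives independent copies of $(x,Y)$, where $x\in\mathbb R^d$ and $Y\subseteq[C]$. The dependence of $Y$ on $x$ is arbitrary, and $Y$ may be empty. A *linear classifier* is a map $f(x)=\arg\max_j(w_j\cdot x+b_j)$, with ties going to the smallest index. Define
$$L(h)=\Pr[h(x)\notin Y],\qquad \epsilon^*=\inf_{f\text{ linear}}L(f).$$
When there is a true label $y$, we also write
$$R(h)=\Pr[h(x)\ne y],\qquad \epsilon=\Pr[y\notin Y]<1,\qquad \alpha=\mathbb E[\,|Y|\mid y\in Y\,].$$

Let $\gamma$ denote the standard Gaussian measure, in the dimension given by context. For a measure $\nu$, put $\nu(g)=\int g\,d\nu$. Inner products and norms of functions are taken in $L^2(\gamma)$ unless indicated otherwise.

**Assumption G.** The law of $x$ has density at most $M$ with respect to $\gamma$, for a known $M\ge1$.

An unknown nondegenerate Gaussian $N(\mu,\Sigma)$ reduces to this case. Polynomially many samples give, with high probability, estimates satisfying
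$$(1+1/d)\Sigma\preceq\hat\Sigma\preceq(1+3/d)\Sigma,\qquad \|\Sigma^{-1/2}(\hat\mu-\mu)\|^2\le1/d.$$
The density ratio to $N(\hat\mu,\hat\Sigma)$ is then at most $e^2$, and affine maps preserve linear classifiers.

We count real arithmetic operations, exponentials, square roots, and uniform or Gaussian draws at unit cost. A randomized procedure works *reliably* if its failure probability can be reduced to any $\beta$ at the cost of a factor $\operatorname{polylog}(1/\beta)$ in time. For example, the median of means reliably estimates a mean to inverse-polynomial accuracy when the variance is polynomially bounded. All procedures are stopped if they exceed their stated time bounds.

## 3 THEORETICAL ANALYSIS

**Theorem 1.** *For every integer $k\ge1$ and every $\xi\in(0,1]$, there are a constant $c$ and an algorithm with the following property. Suppose that Assumption G holds and $|Y|\le k$ almost surely. Given $\delta\in(0,1/2)$, the algorithm uses $(dCM/\delta)^c$ samples and time. It returns a classifier $h$, evaluable within the same time bound, such that with probability at least $1-\delta$,*
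$$L(h)\le(1+\xi)\epsilon^*+\delta .$$

Appendix A.3 contains the proof. Two consequences for the true labels are proved in Appendix A.4.

**Corollary 1.** *Suppose that Assumption G holds and $y=f^*(x)$ for a linear classifier $f^*$. Fix $\Delta,\xi\in(0,1]$.*

*(a) Suppose that $\alpha\le\alpha_0$ for a fixed $\alpha_0$, and that almost surely*
$$\Pr[j\in Y\mid x]\le\Pr[y\in Y\mid x]-\Delta\quad\text{for all }j\ne y.$$
*Then an algorithm running in time $(dCM/\delta)^{c(\alpha_0,\Delta,\xi)}$ achieves $R(h)\le\xi$ with probability at least $1-\delta$.*

*(b) Suppose that $|Y|\le k$, and that almost surely $\Pr[j\in Y\mid x]\le1-\Delta$ for all $j\ne y$. Then the output of Theorem 1 satisfies $R(h)\le((1+\xi)\epsilon+\delta)/\Delta$ with probability at least $1-\delta$.*

In case (a), flag a fresh sample as noisy when $h(x)\notin Y$, and replace its candidate set by $\{h(x)\}$. The flag is wrong with probability at most $\xi$. The new sets have size one and noise rate at most $\xi$. Thus both goals of Peng et al. are met, even when the initial noise rate is large. In case (b), true labels may be removed from the sets adversarially.

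**Corollary 2.** *Suppose that Assumption G holds. Let $y$ be arbitrary, let $Y$ be nonempty and of any size, and put $R^*=\inf_{f\text{ linear}}R(f)$. For fixed $\xi\in(0,1]$, an algorithm running in time $(dCM/\delta)^{c(\xi)}$ achieves, with probability at least $1-\delta$,*
$$R(h)\le(1+\xi)R^*+(2+\xi)\Big(1-\frac{1-\epsilon}{\alpha}\Big)+\delta .$$

**Remark.** For statistical query algorithms, the exponent in Theorem 1 must depend on both $\xi$ and $k$. Agnostically learning one Gaussian halfspace to excess error $\xi$ has statistical query complexity $d^{\Omega(1/\xi^2)}$ (Diakonikolas, Kane, Pittas and Zarifis, 2021). Intersections of $k$ halfspaces have complexity $d^{\widetilde\Omega(\log k)}$ at constant excess error (Hsu et al., 2022). The latter problem is a special case of ours. Give class 1 the score zero and use the $k$ defining affine forms as the other scores. Encode positive examples by $\{1\}$ and negative examples by $\{2,\dots,k+1\}$.

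## 4 PROPOSED METHOD

The algorithm maintains a model of the candidate set at each point. It uses the model to form short lists of competing labels, and separates the points associated with each list into nearly Gaussian pieces. On each piece it compares low-degree moments of the model with those of the data. A discrepancy improves the model. If there is none, the model's best prediction is nearly as good as every linear classifier.

### 4.1 PROGRESSIVE SEPARATION INTO GAUSSIAN PIECES

A given list of labels may be relevant on only a $C^{-O(1)}$ fraction of the space. A constant additive error for each list would therefore be useless. The next theorem provides relative error. An *$m$-polyhedron* is an intersection of at most $m$ open or closed halfspaces, and we also allow the empty set.

**Theorem 2.** *Fix $m\ge1$ and $\theta\in(0,1)$. There is a constant $c$ for which the following holds. Let $\delta'\in(0,1/2)$ and $N=(d/\delta')^c$. Given evaluation access to a measurable $\pi:\mathbb R^d\to[0,1]$, one can reliably construct in time $N$ a list of at most $N$ functions $t$ with $\|t\|\le1$. Each can be evaluated in time $N$ without access to $\pi$. Every measurable $\sigma:\mathbb R^d\to[0,1]$ with $|\langle\sigma-\pi,t\rangle|\le1/N$ for all listed $t$ satisfies*
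$$\int_K\sigma\,d\gamma\ \ge\ \int_K\pi\,d\gamma-\theta\,\gamma(\pi)-\delta'\qquad\text{for every }m\text{-polyhedron }K. \tag{1}$$

The proof is in Appendix A.1. Whenever the measure $\pi\gamma$ looks non-Gaussian in some direction, we localize in that direction and increase its relative density. The delicate step is finding such a direction in polynomial time while losing only a constant in the size of the discrepancy.

### 4.2 RECONSTRUCTION OF SHORT LABEL SETS

Theorem 2 concerns few facets, whereas a class may have $C-1$ rivals. We reduce the number of rivals by using the shortness of the candidate sets.

Let $\mathcal S$ be the family of subsets of $[C]$ of size at most $k$, so $|\mathcal S|\le(C+1)^k$. For $p\in\mathbb R_{\ge0}^{\mathcal S}$, write
$$|p|=\sum_Sp_S,\qquad \ell(p,j)=\sum_{S\not\ni j}p_S,\qquad \ell(p)=\min_j\ell(p,j).$$
For a tuple $\tau=(S_1,\dots,S_r)\in\mathcal S^r$, put
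$$\ell_\tau=\min_j\frac1r\,\#\{a:j\notin S_a\}.$$

**Lemma 1.** *For fixed $k,r$, one can compute from $p$, in time polynomial in $C$, weights $\pi_\tau\ge0$ such that*

1. *$\sum_{\tau:S_a=S}\pi_\tau\le p_S$ for all $a\in[r]$ and $S\in\mathcal S$;*
2. *$\sum_\tau\pi_\tau\le(k+1)\ell(p)$;*
3. *$\sum_\tau\pi_\tau\ell_\tau\ge\big(1-(k+1)\sqrt{k/r}\big)\ell(p)$.*

The proof is in Appendix A.2. A tuple involves at most $kr$ labels. The lemma says that, for large $r$, conflicts within these short sets account for almost all of the unavoidable loss.

### 4.3 ITERATIVE CORRECTION

Let $\mathcal P=\{p\in\mathbb R_{\ge0}^{\mathcal S}:|p|\le1\}$. Let $\rho_S$ be the density with respect to $\gamma$ of the measure $\Pr[x\in\cdot\,,Y=S]/M$. Assumption G gives $\rho(x)\in\mathcal P$ almost everywhere, and
$$L(h)=M\int\ell(\rho(x),h(x))\,d\gamma(x). \tag{2}$$

A *model* is a map $p:\mathbb R^d\to\mathcal P$. Its prediction $h_p(x)$ is the smallest label minimizing $\ell(p(x),j)$. Applying Lemma 1 pointwise defines functions $\pi_\tau(x)\in[0,1]$. Put
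$$\kappa_{\tau,a}=\pi_\tau/p_{S_a}\in[0,1],$$
with $0/0=0$. Let $e_S$ denote a coordinate vector of $\mathbb R^{\mathcal S}$. We use the parameters
$$r=\Big\lceil\frac{16k(k+1)^2}{\xi^2}\Big\rceil,\quad m=kr+1,\quad \theta=\frac{\xi}{4(k+1)m},\quad \delta'=\frac{\delta}{4Mm|\mathcal S|^r}.$$
Take $N$ from Theorem 2, and set $\zeta=\min\{1/N,\ \delta/(2M\sqrt{|\mathcal S|})\}$.

---

**Algorithm 1**

1. Start with $p=0$.
2. For each $\tau\in\mathcal S^r$, apply Theorem 2 to $\pi_\tau$. For each resulting $t$ and each $a\in[r]$, form the vector-valued test $F=\kappa_{\tau,a}\,t\,e_{S_a}$.
3. Add the test with coordinates $F_S=\mathbf 1[h_p\notin S]/\sqrt{|\mathcal S|}$.
4. Using fresh samples, estimate every $\langle\rho-p,F\rangle$ to within $\zeta/4$.
5. If all estimates have absolute value at most $3\zeta/4$, return $h_p$.
6. Otherwise take a violating test, with its sign chosen to make the estimate positive. Replace $p(x)$ by the Euclidean projection of $p(x)+\zeta F(x)/2$ onto $\mathcal P$. Go to step 2.

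---

## 5 RELATED WORK

### 5.1 LEARNING FROM CANDIDATE SETS

Cour et al. (2011) introduced the ambiguity condition used in Corollary 1(b). Liu and Dietterich (2014) proved statistical learnability under it. Lv et al. (2024) studied the robustness of average losses to noisy sets. The bound of Peng et al. (2025) covers general function classes and distributions, and assumes an empirical risk minimizer. Our result is narrower in those two respects and supplies a polynomial-time algorithm.

### 5.2 EFFICIENT AGNOSTIC LEARNING

Without a distributional assumption, agnostic learning is hard even for halfspaces, under an average-case complexity assumption (Daniely, 2016). Constant-factor approximations are known for Gaussian halfspaces (Awasthi et al., 2017; Diakonikolas, Kane and Stewart, 2018). Daniely (2015) gave an approximation scheme for halfspaces through the origin under the uniform distribution on the sphere. That is the binary precedent for Theorem 1.

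The closest multiclass results are the two cited in the introduction and the work of Diakonikolas, Kane and Ma (2026). The last gives polynomial and quasi-polynomial algorithms for log-concave features, a setting that Theorem 1 does not cover. Both 2026 papers combine classifiers for pairs of labels. They identify the difficulty that restricting to a pair changes the feature distribution. Theorem 2 handles this change for arbitrary reweightings of a Gaussian.

Several ingredients are established techniques:

- The correction loop follows complexity-theoretic regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Its use for loss minimization follows Gopalan et al. (2023).
- Localization by Gaussian weights appears in Diakonikolas, Kane and Stewart (2018). We combine it with the density increment method of additive combinatorics.
- Lemma 2 is a standard moment-matching statement; see Klivans and Meka (2013).
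- Random contraction is a standard way to approximate tensor norms; see Khot and Naor (2008). Here bounded density makes it accurate to a constant factor.

## 6 CONCLUSION

For linear classifiers on Gaussian features, bounded candidate set size gives a polynomial-time approximation scheme under arbitrary annotation errors, with any number of classes. Short sets reduce the problem to conflicts among few labels, and Gaussian localization measures those conflicts with relative error. It remains open whether the same scheme exists for all log-concave features, and whether the output can be made linear.

## A APPENDIX

### A.1 PROOF OF THEOREM 2

Let $\mathrm{He}_j$ be the monic Hermite polynomial for $\gamma$. Define the symmetric Hermite tensor
$$H_j(z)=\nabla_u^j\,e^{u\cdot z-\|u\|^2/2}\big|_{u=0}.$$
For a unit vector $v$, we have $\langle H_j(z),v^{\otimes j}\rangle=\mathrm{He}_j(v\cdot z)$. Each entry of $H_j$ is a product of Hermite polynomials in distinct coordinates, and has second moment at most $j!$ under $\gamma$.

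For a tensor $T$, let $\|T\|_F$ be its Frobenius norm. Let $\|T\|_{\rm op}$ be the maximum of $|T(v_1,\dots,v_j)|$ over unit vectors. We use three published facts.

**(F1)** For symmetric $T$, $\|T\|_{\rm op}=\max_{\|v\|=1}|T(v,\dots,v)|$ (Banach, 1938).

**(F2)** In a fixed dimension, weak convergence of probability measures to $\gamma$ implies uniform convergence on measurable convex sets (Ranga Rao, 1962).

**(F3)** For a symmetric tensor $B$ of order $b$ and $q\ge2$,
$$\|\langle B,H_b\rangle\|_{L^q(\gamma)}\le c_b\big(q^{b/2}\|B\|_{\rm op}+q^{(b-1)/2}\|B\|_F\big).$$
This follows from the moment estimate of Latała (2006), in the form for general Gaussian polynomials given by Adamczak and Wolff (2015). That estimate is $c_b\sum_{\mathcal J}q^{|\mathcal J|/2}\|B\|_{\mathcal J}$, summed over partitions $\mathcal J$ of $[b]$. The partition into singletons gives $\|B\|_{\rm op}$, and every partition norm is at most $\|B\|_F$.

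Call a probability measure $\nu$ *$(A,\eta)$-regular* if
$$|\mathbb E_\nu\mathrm{He}_j(v\cdot z)|\le\eta\quad\text{for all unit }v\text{ and }1\le j\le A.$$
We need four lemmas.

**Lemma 2.** *For every $m$ and $\theta>0$, there are an even $A$ and $\eta\in(0,1)$ such that every $(A,2\eta)$-regular measure, in any dimension, satisfies $|\nu(K)-\gamma(K)|\le\theta/3$ for all $m$-polyhedra $K$.*

*Proof.* Otherwise there is an $(i,1/i)$-regular counterexample for every $i$. Project each onto the span of the normals of its polyhedron. Regularity is preserved, and along a subsequence the dimension is a fixed number at most $m$. In every direction, all moments converge to the Gaussian moments. The method of moments and the Cramér–Wold theorem give weak convergence to $\gamma$. This contradicts (F2). ∎

On the real line, put $g_b(z)=e^{-(z-b)^2/2}$, so that $\gamma(g_b)=2^{-1/2}e^{-b^2/4}$.

**Lemma 3.** *For every $A$ and $\eta'>0$, there is an integer $n\ge1$ with the following property. If a probability measure $\nu$ on $\mathbb R$ with finite moments has $|\nu(\mathrm{He}_j)|\ge\eta'$ for some $1\le j\le A$, then some $b\in\mathbb Z/n$ satisfies*
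$$\nu(g_b)^{1+1/n}\ge(1+1/n)\,\gamma(g_b). \tag{3}$$
*Here $\mathbb Z/n$ denotes the integer multiples of $1/n$.*

*Proof.* Suppose that $\nu_n$ is a counterexample for each $n$. Then $\nu_n(g_l)^2\le2\gamma(g_l)$ for every integer $l$. Hence
$$\nu_n([l-1,l+1])\le e^{1/2}\nu_n(g_l)\le2e^{-l^2/8}.$$
A subsequence therefore converges weakly, and in all moments, to a probability measure $\nu$.

Since $g_b(z)$ is uniformly Lipschitz in $b$, the failure of (3) gives $\nu(g_b)\le\gamma(g_b)$ for every real $b$. Both sides are continuous in $b$ and integrate to $\sqrt{2\pi}$, so they are equal. Thus $\nu*\gamma=\gamma*\gamma$, and characteristic functions give $\nu=\gamma$. Convergence of moments now contradicts the assumed discrepancy. ∎

The next lemma is the algorithmic core.

**Lemma 4.** *Fix an even $A$ and $\eta\in(0,1)$. Let $\nu\le D\gamma$ be a probability measure on $\mathbb R^d$, with $D\ge2$. From samples of $\nu$, one can reliably compute in time $\operatorname{poly}(d,D)$ a list of unit vectors with the following property. If $\nu$ is not $(A,\eta)$-regular, then some listed $v'$ and some $1\le j\le A$ satisfy*
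$$|\mathbb E_\nu\mathrm{He}_j(v'\cdot z)|\ge\eta^A/2.$$

*Proof.* Here $c$ denotes constants depending only on $A,\eta$. Put
$$T_j=\mathbb E_\nu H_j(z),\qquad \lambda=\max_{1\le j\le A}\|T_j\|_{\rm op}^{1/j},\qquad q=A+\log D.$$
Suppose that $\nu$ is not regular, so that $\lambda\ge\eta$. Choose $j$ attaining the maximum. By (F1), there are a sign and a unit vector $v$ such that $T=\pm T_j$ satisfies $T(v,\dots,v)=\lambda^j$. Stationarity on the sphere gives
$$T(v,\dots,v,\cdot)=\lambda^jv. \tag{4}$$
Expanding the $A$-th power in Hermite polynomials also gives
$$\mathbb E_\nu(v\cdot z)^A\le c\lambda^A. \tag{5}$$

*Bounding the slices.* For $1\le b\le j$, let $B_b$ be obtained by inserting $v$ in $j-b$ arguments of $T$ and restricting the other arguments to $v^\perp$. By (4), $B_1=0$. We claim that
$$\|B_b\|_F\le c\lambda^jq^{(b-1)/2}. \tag{6}$$
Let $b\ge2$ and $P(z)=\langle B_b,H_b(z)\rangle$. In coordinates whose first axis is $v$, the product form of the Hermite tensor gives
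$$\|B_b\|_F^2=\big|\mathbb E_\nu[\mathrm{He}_{j-b}(v\cdot z)\,P(z)]\big|.$$
Apply Hölder's inequality with exponents $A/(A-1)$ and $A$. Since $j-b\le A-1$, the norm of the first factor is at most $c\lambda^{j-b}$ by (5). For the second,
$$\|P\|_{L^A(\nu)}\le\|P\|_{L^q(\nu)}\le D^{1/q}\|P\|_{L^q(\gamma)}\le e\,\|P\|_{L^q(\gamma)}.$$
Using (F3), $\|B_b\|_{\rm op}\le\lambda^j$ and $\lambda\ge\eta$, we obtain
$$\|B_b\|_F^2\le c\lambda^{2j}q^{b/2}+c\lambda^jq^{(b-1)/2}\|B_b\|_F.$$
As $b/2\le b-1$, this proves (6).

*Producing the list.* Let $Q\ge2$ be a constant chosen below. Estimate each $T_i$, $i\le A$, by a tensor $\hat T_i$ with Frobenius error at most
$$\iota=\frac{\eta^A}{Q(1+\sqrt d)^A}.$$
This takes polynomial time, since each entry of $H_i(z)$ has variance at most $D\,A!$. For each $i$, repeatedly draw independent standard Gaussian vectors $z_1,\dots,z_{i-1}$. List the normalization of $\hat T_i(z_1,\dots,z_{i-1},\cdot)$ whenever this vector is nonzero.

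*Analyzing one trial with $i=j$.* Write $z_a=t_av+u_a$, with $u_a\perp v$. The event that all $t_a\ge Q\sqrt q$ has probability at least $e^{-AQ^2q}=D^{-O(1)}$. Condition on such values of the $t_a$. The $u_a$ remain independent standard Gaussians on $v^\perp$. By (4),
$$\frac{T(z_1,\dots,z_{j-1},\cdot)}{\prod_at_a}
=\lambda^jv+\sum_{\emptyset\ne I\subseteq[j-1]}
\frac{T(v^{\otimes(j-1-|I|)},(u_a)_{a\in I},\cdot)}{\prod_{a\in I}t_a}.$$
The numerator indexed by $I$ has expected squared norm
$$\|B_{|I|}\|_F^2+\|B_{|I|+1}\|_F^2\le c\lambda^{2j}q^{|I|}.$$
The sum therefore has expected norm at most $c\lambda^j/Q$. Replacing $T$ by its estimate adds an error of expected norm at most $\iota(1+\sqrt d)^A\le\lambda^j/Q$.

Choose $Q$ large enough that, by Markov's inequality, the total error is at most $\lambda^j/(4A)$ with probability at least $1/2$. The listed vector $v'$ then satisfies $\|v'-v\|\le1/(2A)$, up to sign. Multilinearity gives
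$$|T(v',\dots,v')|\ge\lambda^j\Big(1-\frac j{2A}\Big)\ge\frac{\eta^A}2.$$
Each trial succeeds with probability $D^{-O(1)}$, so polynomially many trials suffice. ∎

A *window* is a finite product $\phi(x)=\prod_i e^{-(a_i\cdot x-b_i)^2/2}$. It satisfies $0<\phi\le1$, and $\phi\gamma/\gamma(\phi)$ is a nondegenerate Gaussian. Let $Z_\phi$ be an affine bijection taking that Gaussian to $\gamma$; it can be computed by Cholesky decomposition. For $w:\mathbb R^d\to[0,1]$, let $\nu_{w,\phi}$ be the law of $Z_\phi(x)$ under $w\phi\gamma/\gamma(w\phi)$. Then
$$\nu_{w,\phi}\le\frac{\gamma(\phi)}{\gamma(w\phi)}\,\gamma. \tag{7}$$

**Lemma 5.** *Fix an even $A$ and $\eta\in(0,1)$, and take $n$ from Lemma 3 with $\eta'=\eta^A/2$. Let $\delta_0\in(0,1/2)$. Given evaluation access to $w:\mathbb R^d\to[0,1]$ with $\gamma(w)\ge\delta_0$, one can reliably find in time $\operatorname{poly}(d/\delta_0)$ a window $\phi$ such that $\gamma(w\phi)\ge\delta_0^{n+1}$ and $\nu_{w,\phi}$ is $(A,\eta)$-regular.*

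*Proof.* Starting from $\phi=1$, we increase the potential
$$\Psi(\phi)=\frac{\gamma(w\phi)^{1+1/n}}{\gamma(\phi)}\le\gamma(w\phi)^{1/n}\le1.$$
Initially $\Psi\ge\delta_0^{1+1/n}$. It follows that $\gamma(w\phi)\ge\delta_0^{n+1}$ throughout. We can therefore sample $\nu=\nu_{w,\phi}$ by rejection. By (7), $\nu\le D\gamma$ with $D=\delta_0^{-n-1}$.

For a unit vector $v$, multiplying $\phi$ by $g_b(v\cdot Z_\phi(x))$ gives another window. It multiplies $\Psi$ by exactly
$$\frac{(\mathbb E_\nu g_b(v\cdot z))^{1+1/n}}{\gamma(g_b)}. \tag{8}$$
Run Lemma 4. Estimate (8) to within $1/(4n)$ for each listed $v$ and each $b\in\mathbb Z/n$ with $\gamma(g_b)\ge D^{-n-1}$. There are polynomially many such pairs, and their denominators are at least inverse-polynomial. If an estimate is at least $1+1/(2n)$, make the corresponding update and repeat. Otherwise stop.

Each update multiplies $\Psi$ by at least $1+1/(4n)$, so there are $O(n\log(1/\delta_0))$ updates.

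If $\nu$ is not regular, Lemmas 4 and 3 give a listed $v$ and a value $b\in\mathbb Z/n$ for which (8) is at least $1+1/n$. For this value,
$$\gamma(g_b)\le(D\gamma(g_b))^{1+1/n},$$
so $\gamma(g_b)\ge D^{-n-1}$. The pair is therefore among those examined, and the procedure does not stop. ∎

*Proof of Theorem 2.* Take $A,\eta$ from Lemma 2 and $n$ from Lemma 5. Put $\mu_0=(\delta'/2)^{n+1}$.

*The pieces.* Start with $s_1=1$. At step $i$, estimate $\gamma(\pi s_i)$ to within $\delta'/4$, and stop if the estimate is below $3\delta'/4$. Otherwise $\gamma(\pi s_i)\ge\delta'/2$. Apply Lemma 5 to $w=\pi s_i$, obtaining $\phi_i$, and put
$$\psi_i=s_i\phi_i,\qquad s_{i+1}=s_i(1-\phi_i).$$
Each piece has mass $\mu_i=\gamma(\pi\psi_i)\ge\mu_0$, so there are at most $1/\mu_0$ pieces. The final remainder $s$ satisfies
$$\sum_i\psi_i+s=1,\qquad \gamma(\pi s)\le\delta'.$$

*The tests.* Write $Z_i=Z_{\phi_i}$. List the functions
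$$\psi_i(x)H(Z_i(x))/\sqrt{j!},$$
where $0\le j\le A$ and $H$ ranges over the entries of $H_j$. Since $\psi_i^2\le\phi_i$, each has squared norm at most $\gamma(\phi_i)\le1$. Their number and evaluation times are polynomial, and they involve only the windows.

Choose $N$ large enough to cover these bounds and to satisfy
$$\sqrt{A!}\,d^{A/2}/N\le\mu_0\min\{\eta,\theta\}/3.$$

*Comparison on a piece.* Suppose that $\sigma$ passes the tests. The case $j=0$ gives
$$|\gamma(\sigma\psi_i)-\mu_i|\le\theta\mu_i/3.$$
For a unit vector $v$, the entries of $v^{\otimes j}$ have absolute sum at most $d^{j/2}$. Hence
$$|\langle\sigma-\pi,\ \psi_i\,\mathrm{He}_j(v\cdot Z_i)\rangle|\le\eta\mu_i/3.$$
The law $\nu_i$ of $Z_i$ under normalized $\pi\psi_i\gamma$ is $(A,\eta)$-regular. The last two inequalities show that its law $\nu_i'$ under normalized $\sigma\psi_i\gamma$ is $(A,2\eta)$-regular.

If $K$ is an $m$-polyhedron, then so is $Z_i(K)$. Applying Lemma 2 to both laws gives
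$$\int_K\sigma\psi_i\,d\gamma
\ge\mu_i\nu_i'(Z_i(K))-\frac{\theta\mu_i}3
\ge\int_K\pi\psi_i\,d\gamma-\theta\mu_i.$$
Summing over $i$, and using $\sigma s\ge0$ and $\gamma(\pi s)\le\delta'$, proves (1). ∎

### A.2 PROOF OF LEMMA 1

If $\ell(p)=0$, take all weights to be zero. Otherwise process the sets $S$ one at a time. Lower the mass of each as far as possible while keeping it nonnegative and keeping every label's loss at least the original value $\ell(p)$. Let $p'\le p$ be the result. Then $\ell(p')=\ell(p)$.

Call $j$ *tight* if $\ell(p',j)=\ell(p)$. A label that becomes tight during the process stays tight. Thus every $S$ with $p'_S>0$ misses a tight label.

Let $J$ consist of all tight labels if there are at most $k+1$, and of any $k+1$ tight labels otherwise. Since $|S|\le k$, every $S$ with $p'_S>0$ misses a member of $J$. Consequently,
$$|p'|\le\sum_{j\in J}\ell(p',j)\le(k+1)\ell(p).$$

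Set
$$\pi_\tau=|p'|\prod_{a=1}^r\frac{p'_{S_a}}{|p'|}.$$
This gives properties 1 and 2. For property 3, draw $S_1,\dots,S_r$ independently from $p'/|p'|$. Let $u_j=\Pr[j\in S_1]$, and let $\hat u_j$ be the corresponding empirical frequency. Since $\sum_ju_j\le k$,
$$\mathbb E\max_j|\hat u_j-u_j|
\le\Big(\sum_j\operatorname{Var}\hat u_j\Big)^{1/2}\le\sqrt{k/r}.$$
Therefore
$$\sum_\tau\pi_\tau\ell_\tau=|p'|\,\mathbb E\ell_\tau\ge\ell(p)-|p'|\sqrt{k/r},$$
which gives property 3. ∎

### A.3 PROOF OF THEOREM 1

*Running time.* Every test in Algorithm 1 has $\|F\|\le1$. Moreover,
$$\langle\rho,F\rangle=\mathbb E[F_Y(x)/M],\qquad
\langle p,F\rangle=\mathbb E_{x\sim\gamma}[p(x)\cdot F(x)].$$
Both random variables have second moment at most one, so step 4 can be performed reliably in polynomial time.

When step 6 is taken, $\langle\rho-p,F\rangle\ge\zeta/2$. Projection onto $\mathcal P$ does not increase the distance to $\rho(x)$. Thus
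$$\|\rho-p_{\rm new}\|^2
\le\|\rho-p\|^2-\zeta\langle\rho-p,F\rangle+\zeta^2/4
\le\|\rho-p\|^2-\zeta^2/4.$$
Initially $\|\rho-p\|^2\le1$, so there are at most $4/\zeta^2$ updates.

The value $p_{\rm new}(x)$ is computed from $x$ and the single vector $p(x)$ in polynomial time. Evaluation costs therefore add across iterations. There are polynomially many calls to reliable procedures, and we choose their failure probabilities to sum to at most $\delta$. Assume from now on that all calls succeed.

*Comparison with a linear classifier.* At termination, $|\langle\rho-p,F\rangle|\le\zeta$ for every test. Put
$$\sigma_{\tau,a}=\kappa_{\tau,a}\rho_{S_a}\in[0,1].$$
Since $\kappa_{\tau,a}p_{S_a}=\pi_\tau$, this function passes all the tests that Theorem 2 produced for $\pi_\tau$.

Fix a linear classifier $f$. Let $f_\tau$ maximize the same scores, with the same tie rule, over the short set
$$\{1\}\cup S_1\cup\dots\cup S_r.$$
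If $f(x)\in S_a$, then $f_\tau(x)=f(x)$. Hence
$$\mathbf 1[f_\tau\notin S_a]\le\mathbf 1[f\notin S_a].$$
Property 1 of Lemma 1 gives $\sum_{\tau:S_a=S}\kappa_{\tau,a}\le1$. By (2), for every $a$,
$$\frac{L(f)}M\ge\sum_\tau\int\sigma_{\tau,a}\mathbf 1[f_\tau\notin S_a]\,d\gamma.$$

The set $\{f_\tau\notin S_a\}$ is a disjoint union of at most $m$ decision regions of $f_\tau$. Each is an $m$-polyhedron. Apply (1) to these regions and average over $a$. Since $r^{-1}\sum_a\mathbf 1[f_\tau\notin S_a]\ge\ell_\tau$ pointwise,
$$\frac{L(f)}M\ge\sum_\tau(\ell_\tau-m\theta)\gamma(\pi_\tau)-m|\mathcal S|^r\delta'.$$
Let $\Lambda=M\int\ell(p(x))\,d\gamma(x)$. Properties 2 and 3 of Lemma 1, together with our parameters, give
$$L(f)\ge\Big(1-(k+1)\sqrt{k/r}-(k+1)m\theta\Big)\Lambda-\frac\delta4
\ge\Big(1-\frac\xi2\Big)\Lambda-\frac\delta4.$$
Take the infimum over $f$. Since $(1-\xi/2)^{-1}\le1+\xi\le2$, we obtain
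$$\Lambda\le(1+\xi)\epsilon^*+\delta/2.$$

*The output.* The test in step 3 and equation (2) give
$$L(h_p)\le\Lambda+M\sqrt{|\mathcal S|}\,\zeta\le(1+\xi)\epsilon^*+\delta. \qquad∎$$

### A.4 PROOFS OF THE COROLLARIES

*Corollary 1(a).* Put $\xi'=\xi\Delta/4$ and $k=\lceil\alpha_0/\xi'\rceil$. Replace every candidate set of size greater than $k$ by the empty set, and call the resulting loss $L'$. Then $L\le L'$. Markov's inequality, conditional on $y\in Y$, gives $L'(f^*)\le\epsilon+\xi'$.

Apply Theorem 1 to the modified data, with parameters $\xi'$ and $\min\{\delta,\xi'\}$. Its output satisfies
$$L(h)\le(1+\xi')(\epsilon+\xi')+\xi'\le\epsilon+4\xi'.$$
The gap assumption gives $\Delta R(h)\le L(h)-\epsilon$. Hence $R(h)\le\xi$. ∎

*Corollary 1(b).* Whenever $h(x)\ne y$, we have $\Pr[h(x)\notin Y\mid x]\ge\Delta$. Thus $\Delta R(h)\le L(h)$. The claim follows from Theorem 1 and $\epsilon^*\le\epsilon$. ∎

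*Corollary 2.* Draw $\tilde y$ uniformly from $Y$. By Jensen's inequality,
$$\Pr[\tilde y\ne y]=1-(1-\epsilon)\,\mathbb E\big[1/|Y|\bigm|y\in Y\big]\le b,
\qquad b=1-\frac{1-\epsilon}\alpha.$$
This is the averaging step of Peng et al. Apply Theorem 1 with $k=1$ to $(x,\{\tilde y\})$. The optimal linear loss is at most $R^*+b$. Therefore
$$R(h)\le\Pr[h(x)\ne\tilde y]+b\le(1+\xi)(R^*+b)+b+\delta. \qquad∎$$

### A.5 LIMITATIONS

The exponent in Theorem 1 is not explicit, because Lemmas 2 and 3 use compactness. We expect it to be large, and we make no claim of practical efficiency. Corollary 1(a) gives polynomial time for each fixed accuracy, and does not give time polynomial in $1/\xi$. Finally, Assumption G is a real restriction: many high-dimensional distributions satisfy it only with exponentially large $M$, or not at all.
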